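\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\LARGE The Price of Inexact 2-Convexity\\[4pt] in Robust Constrained Signal Detection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Li and Neykov gave an efficient, nearly minimax robust test for a Gaussian signal in an orthosymmetric convex body $K\subset\R^d$ that is exactly 2-convex. We determine how far exactness can be relaxed when $K$ is accessed through an oracle. Suppose that the 2-convexity constant is at most $1+\delta$, and put $\Lambda_0=\max\{1,\min\{(\delta d)^{1/6},d^{1/8}\}\}$. Without contamination, a polynomial-time test attains the minimax radius up to a factor $O(\Lambda_0)$, while every test making at most $\exp(\Lambda_0^2)$ queries loses a factor $\Omega(\Lambda_0)$ on some such body. In this setting, polynomially many queries give a polylogarithmic loss if and only if $\delta\le\mathrm{polylog}(d)/d$. The lower bound is unconditional, and the hard bodies have type-2 constant $O(\sqrt{\ln d})$. Under strong $\epsilon$-contamination with $\epsilon\le1/4$, we find the optimal loss up to logarithmic factors, for every $\delta$ and every query budget above a fixed polynomial in $d$. For the matching robust test we bound the number of queries, but not the running time.
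\end{abstract}

\tableofcontents

\section{Introduction}

\subsection*{Constrained Signal Detection}

Knowing that a Gaussian mean lies in a set $K$ can make it much easier to detect. For a quadratically convex orthosymmetric (QCO) set, the gain is described by the Kolmogorov widths of $K$, even when an adversary corrupts part of the sample \cite{LNa}. To realize the gain, an algorithm must find the relevant directions of $K$. Li and Neykov \cite{LNb} do so in polynomial time, at a polylogarithmic cost in the detection radius. They assume that $K$ is balanced and of type 2, and that its Minkowski gauge is sign-invariant and exactly 2-convex.

\subsection*{Exact and Inexact 2-Convexity}

Exact 2-convexity asks that a certain inequality hold with constant one. An arbitrarily small deformation of $K$ can destroy this property while barely changing the widths or the type-2 constant. One might therefore expect any bounded constant to suffice. We show that it does not, and we compute the loss as a function of the constant. This gives an answer, for orthosymmetric bodies in the oracle model, to the question about statistical-computational gaps at the end of \cite{LNb}.

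\subsection{Problem Formulation and Our Contribution}

Let $\tilde Y_1,\dots,\tilde Y_N$ be independent $\cN(\mu,\sigma^2I_d)$ vectors, with $d\ge2$ and joint law $\PP_\mu$. A possibly randomized adversary sees them and replaces at most $\lfloor\epsilon N\rfloor$ of them, where $0\le\epsilon\le1/4$. From the result we test
\[
H_0:\mu=0\qquad\text{against}\qquad H_1:\mu\in K,\ \|\mu\|_2\ge\rho .
\]
Fix $\alpha\in(0,1/4)$. The \emph{robust} errors of a test are its error probabilities against the worst adversary. A test \emph{succeeds at separation $\rho$} if these are at most $\alpha$ under $H_0$ and throughout $H_1$. The minimax radius $\rho^\star(K)$ is the infimum of the $\rho>0$ at which some test succeeds.

A convex body is \emph{orthosymmetric} if it is invariant under sign changes of the coordinates. We write $\|\cdot\|_K$ for its gauge.

\begin{definition}[2-convexity constant]
Let $c(K)$ be the least constant such that
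\[
\Big\|\Big(\sum_j\theta_j^2\Big)^{1/2}\Big\|_K\le c(K)\Big(\sum_j\|\theta_j\|_K^2\Big)^{1/2}
\]
for all finite families of vectors $\theta_j$, with entrywise operations on the left. For $\delta\in[0,\infty]$, let $\cK_\delta$ be the class of orthosymmetric convex bodies in $\R^d$ with $c(K)\le1+\delta$.
\end{definition}

The class treated in \cite{LNb} is $\cK_0$. It consists exactly of the QCO bodies, because $c(K)=1$ says that $x\mapsto\|\sqrt x\|_K^2$ is convex on $\R_+^d$.

A \emph{$Q$-query test} knows all numerical parameters, but learns about $K$ only through at most $Q$ evaluations of $\|\cdot\|_K$. Queries may depend on the data, on earlier answers and on a private random seed. Running times count operations on real numbers.

\begin{definition}[Price of oracle access]
Let $\Lambda^\star$ be the infimum of the $\kappa\ge1$ with the following property. For every $r>0$, a single $Q$-query test succeeds at separation $\kappa r$ for all $K\in\cK_\delta$ with $\rho^\star(K)<r$.
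\end{definition}

Contamination enters through
\[
\tau=\max\{1,\epsilon\sqrt N\},\qquad d_\epsilon=\frac d{\tau^2},\qquad
\ell=\frac{\max\{1,\epsilon\sqrt{N\ln(1/\epsilon)}\}}{\tau}.
\]
Here $\ell=1$ when $\epsilon=0$, and in general $1\le\ell^2\le\min\{\ln(1/\epsilon),\ln(eN)\}$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\max\left\{1,\ \min\left\{(\delta d_\epsilon)^{1/6},\ d_\epsilon^{1/8},\ \Big(\frac{\delta d}{\ln Q}\Big)^{1/4},\ \Big(\frac d{\ln Q}\Big)^{1/6}\right\}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for all $\delta\in[0,\infty]$ and $\epsilon\in[0,1/4]$,
\[
\Lambda^\star\gtrsim\Lambda/\ell\quad\text{if }Q\ge2,\qquad\qquad
\Lambda^\star\lesssim\ell\,(\ln d)^{1/3}\Lambda\quad\text{if }Q\ge d^{C_0}.
\]
The lower bound holds already for bodies with type-2 constant $O(\sqrt{\ln d})$.
\end{theorem}

Without contamination we also obtain a polynomial running time and no logarithmic factors.

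\begin{theorem}\label{thm:clean}
Let $\epsilon=0$ and $\Lambda_0=\max\{1,\min\{(\delta d)^{1/6},d^{1/8}\}\}$. Given $r>0$, a test using $\mathrm{poly}(d)$ queries and $\mathrm{poly}(d,N)$ time succeeds at separation $C\Lambda_0r$ for every $K\in\cK_\delta$ with $\rho^\star(K)<r$. If $\delta\ge d^{-1/4}$, it makes no queries. Conversely, $\Lambda^\star\gtrsim\Lambda_0$ whenever $Q\le\exp(\Lambda_0^2)$.
\end{theorem}

For $\epsilon=0$, the two theorems have the following consequences.
\begin{enumerate}
\item A polylogarithmic loss with polynomially many queries, as in \cite{LNb}, is possible over $\cK_\delta$ if and only if $\delta\le\mathrm{polylog}(d)/d$.
\item At $\delta=d^{-1/4}$ the loss is already of order $d^{1/8}$, the same as for arbitrary orthosymmetric convex bodies. In the worst case, $\exp(d^{1/4})$ queries then improve only by a constant factor on a test that never looks at $K$.
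\item If $\delta\le1$ and $\delta d\to\infty$, a bounded loss requires $\exp(\Omega(\delta d))$ queries.
\end{enumerate}
Corollary \ref{cor:width} gives a lower bound for approximating the widths themselves.

\subsection{Related Work}

The closest work is \cite{LNb}, together with the minimax theory for QCO sets in \cite{LNa}. The unconstrained robust rate is in \cite{CHLLN}. The hypothesis of exact 2-convexity comes from the quadratic maximization algorithm of Bhattiprolu, Lee and Naor \cite{BLN}, who also show that type 2 alone does not make quadratic maximization tractable. That does not by itself limit a test, which need not maximize anything and may use the data to choose its queries. For estimation, Neykov \cite{Ney} gives efficient procedures on certain type-2 bodies, and a lower bound for general symmetric bodies under the low-degree conjecture. Jia and Polyanskiy \cite{JP} compare testing with estimation on orthosymmetric sets, without computational restrictions. We know of no earlier determination of the query cost of detection in terms of $c(K)$.

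Several of our ingredients have precedents. Hiding part of a convex body behind a Euclidean ball is the classical way to show that radii are hard to approximate \cite{BGKKLS}. Hidden random subsets are standard for submodular functions \cite{GHIM}, and errors of order $1/d$ play a similar role in approximately convex optimization \cite{BLNR,RL}. Our hard bodies use the dual of the $k$-support norm \cite{AFS}. The iteration in Section \ref{sec:select} is a generalized power method \cite{JNRS}. Transport arguments for corrupted samples appear in \cite{MDM,ASZ}. Lemma \ref{lem:robustify} combines the consistent subsets of \cite{LNa} with Gaussian smoothing as in \cite{CRK}.

\subsection{Notation}

Constants $c,C,C_1,\dots$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on $\alpha$. We write $\B$ for the Euclidean unit ball, $h_K$ for the support function of $K$, $Z$ for a standard Gaussian vector and $\Phi$ for the normal distribution function. The vector $x_J$ equals $x$ on $J\subset[d]$ and vanishes elsewhere. Inequalities between vectors are entrywise. An orthosymmetric convex body is \emph{solid}: $\theta\in K$ and $|\theta'|\le|\theta|$ imply $\theta'\in K$.

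The class $\cK_\delta$ is invariant under dilations, so \emph{we take $\sigma^2=N$ throughout}. The mean $X$ of the uncorrupted sample then has law $\cN(\mu,I_d)$. Note that $\Lambda$ is unchanged when $\delta$ is replaced by the nearest point of $[1/d,1]$. We often use that a 1-Lipschitz function $f$ satisfies $\mathrm{Var}f(Z)\le1$ and $\PP(f(Z)\ge\E f(Z)+t)\le e^{-t^2/2}$; see \cite{BLM}.

\subsection{Organization}

Section \ref{sec:tools} relates robust testing to uncorrupted testing with small errors. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:upper} constructs the matching tests. Section \ref{sec:discussion} lists what remains open. Two proofs are deferred to Appendix \ref{sec:deferred}.

\section{Robustness and High Confidence}\label{sec:tools}

\subsection{What the Adversary Can Simulate}

\begin{lemma}\label{lem:transport}
For every law $P'$ on $(\R^d)^N$, some adversary turns a sample from $\PP_\mu$ into a sample whose law is within total variation distance $\tau^{-1}\sqrt{\KL(P'\|\PP_\mu)/2}$ of $P'$.
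\end{lemma}

\begin{proof}
Write $D=\KL(P'\|\PP_\mu)$. Pinsker's inequality gives a coupling in which the two samples differ with probability at most $\sqrt{D/2}$. Since $\PP_\mu$ is a product measure, Marton's inequality (\cite{Mar}; \cite[Chapter 8]{BLM}) gives a coupling in which the expected number of differing observations is at most $\sqrt{ND/2}$. Use the first coupling if $\tau=1$, and the second, with Markov's inequality, otherwise. In both cases, more than $\epsilon N$ observations differ with probability at most $\tau^{-1}\sqrt{D/2}$. The adversary draws the coupled sample and outputs it whenever the budget allows.
\end{proof}

For a prior $\Pi$ with mixture $\PP_\Pi$, Jensen's inequality and the usual second moment calculation give
\begin{equation}\label{eq:KL}
\KL(\PP_\Pi\|\PP_0)\le\ln\E\, e^{\langle\mu,\mu'\rangle},\qquad\mu,\mu'\text{ independent with law }\Pi .
\end{equation}
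The next lemma is the random sign argument of \cite{LNa}, which does not need quadratic convexity.

\begin{lemma}\label{lem:necessary}
Let $K\in\cK_\infty$ satisfy $\rho^\star(K)<r$, and put $b=\tau/r$. Then
\begin{equation}\label{eq:trunc}
\sum_i\min\{\theta_i^2,b^2\}<r^2\qquad\text{for all }\theta\in K.
\end{equation}
If $r\le\tau$, then $\|\theta\|_2<r$ for all $\theta\in K$.
\end{lemma}

\begin{proof}
If \eqref{eq:trunc} fails, solidity gives $u\in K$ with $\|u\|_2=r$ and $\|u\|_\infty\le b$. Let $\Pi$ attach independent random signs to the entries of $u$. By \eqref{eq:KL},
\[
\KL(\PP_\Pi\|\PP_0)\le\sum_i\ln\cosh(u_i^2)\le r^2b^2/2=\tau^2/2 .
\]
By Lemma \ref{lem:transport}, a test with robust Type I error at most $\alpha$ has average power at most $\alpha+1/2<1-\alpha$ under $\Pi$. This contradicts $\rho^\star(K)<r$. For the second claim, use a point mass at a vector of norm $r$. Its divergence is $r^2/2\le\tau^2/2$.
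\end{proof}

\subsection{Two Reductions}

The following two lemmas are proved in Appendix \ref{sec:deferred}. The first makes a sufficiently reliable test robust, using no further information about $K$.

\begin{lemma}\label{lem:robustify}
There is $C_1\ge1$ such that the following holds with $t=C_1\ell\tau$. Let $\psi:\R^d\to[0,1]$ satisfy $\E\psi(Z)\le4e^{-t^2/2}$. Then there is a test, determined by $\psi$, whose robust Type I error is at most $\alpha$, and whose robust Type II error is at most $\alpha$ at every $\mu$ with $\E\psi(\mu/2+Z)\ge1-4e^{-t^2/2}$.
\end{lemma}

The second goes in the other direction and produces a test with monotone power.

\begin{lemma}\label{lem:monotone}
Let $t\ge\tau$. There is a number $B$ with $1\le B\lesssim t/\tau$ and the following property. Let $\Theta\subset\R^d\setminus\{0\}$ be finite and orthosymmetric, and suppose that some test of $0$ against $\Theta$ has robust errors at most $\alpha$. Then there is $\psi_\Theta:\R^d\to[0,1]$, determined by $\Theta$ and $B$, such that $\E\psi_\Theta(Z)\le e^{-t^2/2}$ and
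\[
\E\psi_\Theta(\nu+Z)\ge1-e^{-t^2/2}\qquad\text{whenever }|\nu|\ge B|\theta|\text{ for some }\theta\in\Theta .
\]
\end{lemma}

We also record the standard $\chi^2$ test on a set of coordinates.

\begin{lemma}\label{lem:chi}
For $J\subset[d]$ and $t\ge1$, let $\psi_J(x)=\mathbf 1\{\|x_J\|_2>\sqrt{|J|}+t\}$. Then $\E\psi_J(Z)\le e^{-t^2/2}$. If $\|\nu_J\|_2^2\ge6t\sqrt{|J|}+9t^2$, then $\E\psi_J(\nu+Z)\ge1-e^{-t^2/2}$.
\end{lemma}

\begin{proof}
We have $\E\|Z_J\|_2\le\sqrt{|J|}$. Under the condition on $\nu$, the variance bound gives $\E\|\nu_J+Z_J\|_2\ge(|J|+\|\nu_J\|_2^2)^{1/2}-1\ge\sqrt{|J|}+2t$. Apply Gaussian concentration.
\end{proof}

\section{Hidden Cubes and Lower Bounds}\label{sec:lower}

\subsection{The Hard Bodies}

Let $0<\delta\le1$, $s\ge1$, $a>0$ and $r_0=2a\sqrt s$. For $S\subset[d]$, define
\begin{align*}
L_S&=\Big\{\theta:\ \sum_{i\notin S}\theta_i^2+\sum_{i\in S}p_i\theta_i^2\le r_0^2\ \text{ for all }p\in[0,1]^S\text{ with }\sum_{i\in S}p_i\le s\Big\},\\
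K_S&=\mathrm{conv}\big(r_0\B\ \cup\ (1+\delta)^{-1}L_S\big).
\end{align*}
In particular $K_\emptyset=r_0\B$. The body $L_S$ is exactly 2-convex and contains a large cube on $S$. Shrinking it by $1+\delta$ is enough to hide it behind the ball in most directions.

\begin{lemma}\label{lem:bodies}
The body $K_S$ belongs to $\cK_\delta$, has type-2 constant $O(\sqrt{\ln d})$, and satisfies $r_0\B\subset K_S\subset r_0\sqrt d\,\B$. It contains every vector supported on $S$ with entries in $[-a,a]$. Every $\theta\in K_S$ has $\|\theta_{S^c}\|_2\le r_0$.
\end{lemma}

\begin{proof}
The squared gauge of $L_S$ is a supremum of nonnegative linear functions of $\theta^2$, so $c(L_S)=1$. Since $r_0\B\subset L_S$, we have $(1+\delta)^{-1}L_S\subset K_S\subset L_S$. Hence $c(K_S)\le1+\delta$. The definition of $L_S$ gives $\|\theta\|_\infty\le r_0$ and $\|\theta_{S^c}\|_2\le r_0$ on $L_S$. The cube lies in $(1+\delta)^{-1}L_S$ because $(1+\delta)^2a^2s\le r_0^2$.

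For independent signs $\varepsilon_j$, the sub-Gaussian maximal inequality gives $|\sum_j\varepsilon_j\theta_j|\le M(\sum_j\theta_j^2)^{1/2}$ entrywise, for a random scalar $M$ with $\E M^2\lesssim\ln d$. By solidity, $\E\|\sum_j\varepsilon_j\theta_j\|_{K_S}^2\lesssim c(K_S)^2\ln d\sum_j\|\theta_j\|_{K_S}^2$. This is the type-2 bound.
\end{proof}

The next lemma allows unequal inclusion probabilities, because we will apply it after conditioning on the data.

\begin{lemma}\label{lem:hide}
Let $S$ contain each $i$ independently with probability $\pi_i$, where $\|\pi\|_2^2\le\delta s/16$. Fix $x\ne0$. With probability at least $1-e^{-s/2}$, the gauge and the support function of $K_S$ agree with those of $r_0\B$ in a neighborhood of $x$.
\end{lemma}

\begin{proof}
Assume $\|x\|_2=1$. Put $\xi=\sqrt{\delta/s}$ and $p_i=\min\{1,|x_i|/\xi\}$. Then $\sum_i\pi_ip_i\le\|\pi\|_2/\xi\le s/4$, so
\[
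\PP\Big(\sum_{i\in S}p_i>s\Big)\le e^{-s}\prod_i\big(1+(e-1)\pi_ip_i\big)\le e^{-s+(e-1)s/4}\le e^{-s/2}.
\]
Suppose that $\sum_{i\in S}p_i\le s$. For $x_i\ne0$ we have $x_i^2/p_i\le x_i^2+\xi^2p_i$. By Cauchy--Schwarz, every $\theta\in L_S$ satisfies
\[
\langle x,\theta\rangle^2\le r_0^2\Big(\sum_{i\notin S}x_i^2+\sum_{i\in S,\,x_i\ne0}\frac{x_i^2}{p_i}\Big)\le r_0^2(1+\xi^2s)=r_0^2(1+\delta).
\]
Thus $h_{L_S}(x)/(1+\delta)<r_0$. By continuity, $h_{K_S}(y)=r_0\|y\|_2$ for all $y$ near $x$. For such $y$ we get $\|y\|_{K_S}\ge\|y\|_2^2/h_{K_S}(y)=\|y\|_2/r_0$. The reverse inequality holds because $r_0\B\subset K_S$.
\end{proof}

Since the two functions agree on a neighborhood, the lower bounds below also hold if each query returns their subgradients. In particular, they cover a linear optimization oracle for $K$.

\subsection{The Testing Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
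We may assume that $\delta\le1$. Since $\Lambda^\star\ge1$, we may also assume that $R:=\Lambda^2\ge100$. Choose
\[
s=4\max\{\tau^2R,\ln Q\},\qquad k=\frac{sR}{400},\qquad a^4=\frac{\tau^2R}{s}\le1 .
\]
The first and third terms of \eqref{eq:Lambda} give $sR^2\le4\delta d$. The second and fourth give $sR^3\le4d$. Consequently
\begin{equation}\label{eq:params}
100\le k\le d,\qquad\frac{k^2}d\le\frac{\delta s}{40000},\qquad\frac{k^2a^4}d\le\frac{\tau^2}{40000},\qquad\max\{\tau^2,\tau\sqrt k\}\le sa^2 .
\end{equation}

\textbf{The minimax radius is small.} Let $|S|\le2k$. Apply Lemma \ref{lem:robustify} to the test $\psi_S$ of Lemma \ref{lem:chi}. The resulting test detects every $\mu$ with $\|\mu_S\|_2^2\ge C\ell^2(\tau\sqrt k+\tau^2)$. On $K_S$ we have $\|\mu_{S^c}\|_2^2\le4sa^2$. By \eqref{eq:params}, a suitable constant $C_2$ therefore gives
\[
\rho^\star(K_S)<r:=C_2\ell a\sqrt s\qquad\text{for all }|S|\le2k .
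\]
Suppose that one $Q$-query test succeeds at separation $a\sqrt{k/2}$ for all these bodies, including $K_\emptyset$. We derive a contradiction, which proves that $\Lambda^\star\ge a\sqrt{k/2}/r\gtrsim\Lambda/\ell$. Write $\phi_S$ for the output of the test when its oracle describes $K_S$.

\textbf{The prior.} Let $q=k/d$. Draw the entries of $\mu$ independently, equal to $0$ with probability $1-q$ and to each of $\pm a$ with probability $q/2$. Let $S$ be the support of $\mu$, so that $\mu\in K_S$. Give the test an uncorrupted sample from $\PP_\mu$. Chebyshev's inequality gives $k/2\le|S|\le2k$ with probability at least $1-4/k\ge0.96$. Under this joint law,
\begin{equation}\label{eq:one}
\PP(\phi_S=1)\ge1-\alpha-0.04 .
\end{equation}

\textbf{The data alone do not reveal the signal.} By \eqref{eq:KL} and \eqref{eq:params}, the divergence of the mixture from $\PP_0$ is at most
\[
d\ln\big(1+q^2(\cosh(a^2)-1)\big)\le k^2a^4/d\le\tau^2/40000 .
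\]
The test $\phi_\emptyset$ depends only on the data and the seed, and its robust Type I error is at most $\alpha$. Lemma \ref{lem:transport} yields
\begin{equation}\label{eq:two}
\PP(\phi_\emptyset=1)\le\alpha+0.01 .
\end{equation}

\textbf{The data do not lead to a useful query.} Given the data and the seed, the events $\{i\in S\}$ are independent, with probabilities
\[
\pi_i=\frac{qe^{-a^2/2}\cosh(aX_i)}{1-q+qe^{-a^2/2}\cosh(aX_i)}\le q\cosh(aX_i).
\]
Since $a\le1$, we have $\E\cosh^2(aX_i)\le(1+e^2\cosh2)/2<15$. Hence $\E\|\pi\|_2^2\le15k^2/d$. By \eqref{eq:params} and Markov's inequality, $\|\pi\|_2^2\le\delta s/16$ with probability at least $0.994$.

Condition on such data and on the seed. The queries made with the oracle of $K_\emptyset$ are now fixed. By Lemma \ref{lem:hide}, the oracle of $K_S$ gives the same answer to all of them, except with probability $Qe^{-s/2}\le e^{-s/4}\le e^{-100}$. When the answers agree, the two runs coincide. Therefore $\PP(\phi_S\ne\phi_\emptyset)\le0.01$. Together with \eqref{eq:one} and \eqref{eq:two}, this gives $1\le2\alpha+0.06$, which is false.
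\end{proof}

\subsection{Approximating the Widths}

Let $D_j(K)=\min_P\max_{\theta\in K}\|\theta-P\theta\|_2$, where $P$ ranges over orthogonal projections of rank $j$. The relaxation used in \cite{LNb} is
\[
\tilde D_j^2(K)=\min\Big\{\max_{\theta\in K}\theta^\top W\theta:\ 0\preceq W\preceq I_d,\ \mathrm{tr}\,W=d-j\Big\}\le D_j^2(K).
\]
For $\delta=0$, it is approximated there within a polylogarithmic factor.

\begin{corollary}\label{cor:width}
There is an absolute constant $c>0$ with the following property. Let $0<\delta\le1$, $Q\ge2$, $0\le j\le c\sqrt{\delta d}$ and $1\le\kappa\le c\sqrt{\delta d/\ln Q}$. No $Q$-query algorithm returns a number in $[\tilde D_j^2(K),\kappa\tilde D_j^2(K)]$ with probability at least $2/3$ for every $K\in\cK_\delta$. The same holds for $D_j^2$.
\end{corollary}

\begin{proof}
Take $a=1$, $s=20\ln Q$, $k=\sqrt{\delta ds}/4$ and $\pi_i=k/d$. For small $c$, the assumptions give $100\le k\le d$ and $j\le k/4$. By Lemma \ref{lem:hide} and Chebyshev's inequality, with probability at least $0.95$ we have $|S|\ge k/2$ and the runs on $K_S$ and $K_\emptyset$ coincide. Averaging over the vertices of the cube shows that every feasible $W$ then has
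\[
\max_{\theta\in K_S}\theta^\top W\theta\ge\sum_{i\in S}W_{ii}\ge|S|-j\ge k/4 .
\]
A correct answer is thus at least $k/4$ for $K_S$, and at most $\kappa r_0^2=4\kappa s<k/4$ for $K_\emptyset$. Both runs are correct with probability at least $1/3>0.05$, a contradiction.
\end{proof}

\section{Testing Procedures}\label{sec:upper}

Throughout this section, $K\in\cK_\delta$, $\rho^\star(K)<r$ and $b=\tau/r$. If $r\le\tau$, the alternative is empty by Lemma \ref{lem:necessary}, and we accept. So assume $r>\tau$. Enlarging the class if necessary, assume also $\delta\ge1/d$.

\subsection{Selecting Coordinates}\label{sec:select}

By Corollary \ref{cor:width}, we cannot hope to compute the widths accurately. Instead we find an approximate stationary point of a quadratic function, and use 2-convexity to turn stationarity into a bound on all of $K$.

\begin{lemma}\label{lem:select}
Let $1/d\le\delta\le1$, and let $w\in\R_+^d$ satisfy $\|w\|_2\le r$. With $\mathrm{poly}(d)$ queries and time, one can find $J\subset[d]$ with $|J|\le4r^4/\tau^2$ such that
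\begin{equation}\label{eq:select}
\sum_{i\notin J}\min\Big\{\theta_i^2,\ \frac{w_i|\theta_i|}{\sqrt\delta},\ \frac{w_ib}\delta\Big\}\le18r^2\qquad\text{for all }\theta\in K .
\end{equation}
\end{lemma}

\begin{proof}
Let $K'=K\cap[0,b]^d$. By \eqref{eq:trunc}, $K'\subset r\B$. Start at $u=0$ and repeat the following steps.
\begin{enumerate}
\item Put $y=u+w$ and $H=\max_{z\in K'}\langle y,z\rangle\le2r^2$. Find $u'\in K'$ with $\langle y,u'\rangle\ge H-\delta r^2$.
\item If $\langle y,u'-u\rangle\le\delta r^2$, stop and return $J=\{i:u_i>b/2\}$. Otherwise replace $u$ by $u'$.
\end{enumerate}
For the first step, divide coordinate $i$ by $\min\{b,1/\|e_i\|_K\}$. This places $K\cap[-b,b]^d$ between the unit balls of $\ell_1$ and $\ell_\infty$. A linear function can be maximized over such a body to relative accuracy $\delta/2$ with $\mathrm{poly}(d,\ln(1/\delta))$ membership queries and operations \cite[Section 4.3]{GLS}. Taking absolute values gives a point of $K'$.

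Each replacement increases $\frac12\|u+w\|_2^2$ by more than $\delta r^2$, and this quantity never exceeds $2r^2$. So there are at most $2/\delta\le2d$ replacements. At termination, $H\le\langle y,u\rangle+2\delta r^2$ and $|J|\le4r^2/b^2=4r^4/\tau^2$.

Fix $\theta\in K$ and put $z_i=\min\{(u_i^2+\delta\theta_i^2)^{1/2},b\}\ge u_i$. By solidity and 2-convexity, $\|z\|_K\le(1+\delta)^{3/2}\le1+2\delta$. Hence $z/(1+2\delta)\in K'$, and
\begin{equation}\label{eq:gain}
\langle y,z-u\rangle\le(1+2\delta)H-\langle y,u\rangle\le6\delta r^2 .
\end{equation}
For $v>0$ we have $\sqrt{u_i^2+v^2}-u_i\ge v^2/(2u_i+v)\ge\frac13\min\{v^2/u_i,v\}$, where $v^2/0=\infty$. For $i\notin J$ we also have $b-u_i\ge b/2$. Since $y_i\ge\max\{u_i,w_i\}$, it follows that
\[
y_i(z_i-u_i)\ge\tfrac13\min\{\delta\theta_i^2,\ \sqrt\delta\,w_i|\theta_i|,\ w_ib\}\qquad(i\notin J).
\]
The terms with $i\in J$ are nonnegative, so \eqref{eq:gain} gives \eqref{eq:select}.
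\end{proof}

\subsection{A Simple Case}

We first treat $\epsilon=0$. Here we choose the weights $w$ from the data, which avoids all logarithmic losses.

\begin{proof}[Proof of Theorem \ref{thm:clean}]
For the converse, we may assume $\Lambda_0>1$ and take $\ln Q=\Lambda_0^2$. Then $\delta d\ge\Lambda_0^6$ and $d\ge\Lambda_0^8$, so $\Lambda=\Lambda_0$. The lower bound of Theorem \ref{thm:main} applies with $\ell=1$.

For the upper bound, note that $b=1/r$. By \eqref{eq:trunc}, a vector $\theta\in K$ has at most $r^4$ entries larger than $b$ in absolute value, and the other entries have squared norm at most $r^2$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\theta\|_2^2\le r^2+r^2\|\theta\|_4^2,\qquad\|\theta\|_2^2\le r^2+r^{4/3}\|\theta\|_3^2 .
\end{equation}

\textbf{A quartic test.} Let $U=\sum_iX_i^4-3d$. Then $\E U=\|\mu\|_4^4+6\|\mu\|_2^2$, and the Gaussian Poincar\'e inequality gives $\mathrm{Var}\,U\le16\sum_i\E X_i^6\lesssim d+\|\mu\|_4^6$. By Chebyshev's inequality, there are constants $C_3,C_4$ such that the test $U>C_3\sqrt d$ has level $\alpha/2$, and has power at least $1-\alpha$ when $\|\mu\|_4^4\ge C_4\sqrt d$. By \eqref{eq:holder}, it detects every $\mu\in K$ with $\|\mu\|_2^2\ge Cr^2d^{1/4}$. This settles the case $\delta\ge d^{-1/4}$.

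\textbf{A test with queries.} Now let $1/d\le\delta<d^{-1/4}$, so that $\Lambda_0^2=(\delta d)^{1/3}\ge\max\{1,\delta\sqrt d\}$. Draw an independent $Z$ and put $X'=(X+Z)/\sqrt2$ and $X''=(X-Z)/\sqrt2$. These are independent $\cN(\nu,I_d)$ vectors, where $\nu=\mu/\sqrt2\in K$. Apply Lemma \ref{lem:select} with
\[
w=r\zeta/\|\zeta\|_2,\qquad\zeta_i=1+(X_i')^2 .
\]
Reject if the quartic test rejects or if $\psi_J(X'')=1$, using $t=\sqrt{2\ln(3/\alpha)}$ in Lemma \ref{lem:chi}. The level is at most $\alpha/2+\alpha/3$.

For the power, we may assume $\|\mu\|_4^4<C_4\sqrt d$. Then $\E\|\zeta\|_2^2\lesssim d$, so $\|\zeta\|_2\lesssim\sqrt d$ with probability at least $1-\alpha/3$. Let $G=\{i:\nu_i^2\le24\zeta_i/\alpha\}$. If $i\notin G$, then $|X_i'-\nu_i|>|\nu_i|/2>\sqrt{6/\alpha}$. This has probability at most $\alpha/6$. By Markov's inequality, $\|\nu_G\|_2^2\ge\|\nu\|_2^2/2$ with probability at least $1-\alpha/3$.

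Suppose that both events occur. Then $w_i\gtrsim r\nu_i^2/\sqrt d$ on $G$, and \eqref{eq:select} gives
\[
\sum_{i\in G\setminus J}\min\Big\{\nu_i^2,\ \frac{r|\nu_i|^3}{\sqrt{\delta d}},\ \frac{\nu_i^2}{\delta\sqrt d}\Big\}\lesssim r^2 .
\]
Partition $G\setminus J$ into $I_1,I_2,I_3$ according to which term is smallest. Then
\[
\|\nu_{I_1}\|_2^2\lesssim r^2,\qquad\|\nu_{I_2}\|_3^3\lesssim r\sqrt{\delta d},\qquad\|\nu_{I_3}\|_2^2\lesssim r^2\delta\sqrt d .
\]
Since $\nu_{I_2}\in K$, the second inequality in \eqref{eq:holder} gives $\|\nu_{I_2}\|_2^2\lesssim r^2(\delta d)^{1/3}$. Altogether,
\[
\|\nu_J\|_2^2\ge\|\nu\|_2^2/2-Cr^2\Lambda_0^2 .
\]
Recall that $\sqrt{|J|}\le2r^2$ and $r>1$. If $\|\mu\|_2$ exceeds a large enough multiple of $\Lambda_0r$, the condition of Lemma \ref{lem:chi} holds. As $X''$ is independent of $X'$, the test then rejects with conditional probability at least $1-\alpha/3$. The total Type II error is at most $\alpha$.
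\end{proof}

\subsection{Robust Testing}

Under contamination we make all queries before looking at the data. Half of the budget goes to Lemma \ref{lem:select}. The other half lists a grid of sparse points of $K$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $t=C_1\ell\tau$ be as in Lemma \ref{lem:robustify}, and let $B\lesssim\ell$ be as in Lemma \ref{lem:monotone}.

\textbf{The queries.} If $\delta\le1$, obtain $J$ from Lemma \ref{lem:select} with $w_i=r/\sqrt d$. For a large enough $C_0\ge2$, this takes at most $Q/2$ queries. If $\delta>1$, put $J=\emptyset$. Next let $n=\lfloor\ln(Q/2)/\ln d\rfloor\ge\ln Q/(4\ln d)$ and
\[
\Theta=\{\theta\in K:\ \|\theta\|_2=r,\ n\theta_i^2/r^2\in\mathbb Z\text{ for all }i\}.
\]
Up to signs, the candidates correspond to multisets of $n$ elements of $[d]$. So $d^n\le Q/2$ queries determine $\Theta$. Since $\rho^\star(K)<r$, Lemma \ref{lem:monotone} provides a test $\psi_\Theta$.

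\textbf{The test.} Put $\lambda=\sqrt{2\ln d}$, $f(x)=\|(|x|-\lambda)_+\|_2$ and $\psi_\infty=\mathbf 1\{f>1+t\}$. The function $f$ is convex and 1-Lipschitz, and $\E f(Z)^2\le de^{-\lambda^2/2}=1$. Hence $\E\psi_\infty(Z)\le e^{-t^2/2}$. By Jensen's inequality and concentration, $\E\psi_\infty(\nu+Z)\ge1-e^{-t^2/2}$ when $f(\nu)\ge3t$. Our test is the one that Lemma \ref{lem:robustify} associates with
\[
\psi=\max\{\psi_{[d]},\psi_J,\psi_\infty,\psi_\Theta\}.
\]
Its robust Type I error is at most $\alpha$. Let $\mu\in K$ and $\nu=\mu/2$, and suppose that $\E\psi(\nu+Z)<1-e^{-t^2/2}$. It remains to prove that
\begin{equation}\label{eq:goal}
\|\nu\|_2^2\lesssim\ell^2(\ln d)^{2/3}\Lambda^2r^2 .
\end{equation}

\textbf{Large and selected coordinates.} None of the four sufficient conditions for power can hold. Since $r>\tau$ and $\sqrt{|J|}\le2r^2/\tau$, the first three give
\begin{equation}\label{eq:three}
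\|\nu\|_2^2\lesssim\ell\tau\sqrt d+\ell^2r^2,\qquad\|\nu_J\|_2^2\lesssim\ell^2r^2,\qquad\sum_{|\nu_i|\ge2\lambda}\nu_i^2\le4f(\nu)^2\lesssim\ell^2r^2 .
\end{equation}
The fourth gives $\sum_i\lfloor n\nu_i^2/(Br)^2\rfloor<n$. Otherwise some candidate $\theta$ would satisfy $B|\theta|\le|\nu|$, and solidity would place it in $\Theta$. Since $x\le2\lfloor x\rfloor$ for $x\ge1$, we obtain
\[
\sum_{|\nu_i|\ge Br/\sqrt n}\nu_i^2\le2B^2r^2\lesssim\ell^2r^2 .
\]
Therefore $\|\nu\|_2^2\lesssim(V+\ell^2)r^2$, where
\[
V=\frac1{r^2}\sum_{i\notin J,\ |\nu_i|<a}\nu_i^2,\qquad a=\min\Big\{2\lambda,\frac{Br}{\sqrt n}\Big\}.
\]

\textbf{The remaining coordinates.} Define
\[
A_1=\frac{a\sqrt{\delta d}}r,\qquad A_2=\frac{a^2r^2}{\tau^2},\qquad A_3=\frac{\tau\sqrt d}{r^2}.
\]
By \eqref{eq:trunc}, $V\le\max\{1,A_2\}$. By \eqref{eq:three}, $V\lesssim\ell A_3+\ell^2$. If $\delta\le1$, then \eqref{eq:select} gives
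\[
V\le18\max\{1,\ A_1,\ a^2\delta\sqrt d/\tau\}=18\max\{1,\ A_1,\ A_1^2/A_3\}.
\]
Considering the cases $A_1\le A_3$ and $A_1>A_3$ separately, we get $V\lesssim\ell^2+\ell\min\{A_1,A_2,A_3\}$. This minimum is at most each of
\[
(A_1^2A_2)^{1/3}=(a^4\delta d_\epsilon)^{1/3},\quad(A_2A_3)^{1/2}=a\,d_\epsilon^{1/4},\quad A_1=\frac ar\sqrt{\delta d},\quad(A_2A_3^2)^{1/3}=\Big(\frac{a^2d}{r^2}\Big)^{1/3}.
\]
Now $a^2\le8\ln d$ and $a^2/r^2\lesssim\ell^2\ln d/\ln Q$. So each of these four quantities is at most $C\ell(\ln d)^{2/3}$ times the square of the corresponding term of \eqref{eq:Lambda}. This proves \eqref{eq:goal} for $\delta\le1$.

For $\delta>1$ we still have $V\lesssim\ell^2+\ell\min\{A_2,A_3\}$. The second and fourth quantities do not involve $A_1$, and the second and fourth terms of \eqref{eq:Lambda} determine $\Lambda$. So \eqref{eq:goal} holds in this case too.
\end{proof}

\section{Discussion}\label{sec:discussion}

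In the oracle model, exact 2-convexity in \cite{LNb} cannot be replaced by a bounded 2-convexity constant. Even $c(K)\le1+d^{-\gamma}$, for any fixed $\gamma<1$, forces a polynomial loss on uncorrupted data when the number of queries is polynomial. This happens although the hard bodies are balanced, are sign-invariant, and satisfy the same type-2 bound as QCO sets.

Three questions remain open. First, the two bounds of Theorem \ref{thm:main} differ by a factor of order $\ell^2(\ln d)^{1/3}$, which we removed only in the setting of Theorem \ref{thm:clean}. Second, our robust test searches over subsets of the sample, and we do not know whether its guarantee can be attained in polynomial time. Third, our lower bounds concern oracle access. They do not address bodies given by an explicit description, such as a list of facets.

\appendix

\section{Deferred Proofs}\label{sec:deferred}

\subsection{Proof of Lemma \ref{lem:robustify}}

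\begin{proof}
Let $m=\lfloor\epsilon N\rfloor$ and $p=2m/N\le1/2$. For $A\subset[N]$ with $|A|=2m$, let $X_A$ be the mean of the observed samples outside $A$. Let $\tilde X_A$ be the same mean for the uncorrupted samples. A covariance calculation gives
\[
\tilde X_A=X+W_A,\qquad W_A\sim\cN\Big(0,\frac p{1-p}I_d\Big)\text{ independent of }X .
\]

\textbf{Smoothing.} If $\psi=0$ almost everywhere, we always accept. Otherwise define
\[
f(x)=\Phi^{-1}\big(\E\psi(x/2+vZ)\big),\qquad v^2=1-\frac1{4(1-p)}\ge\frac12 .
\]
For large $C_1$, the function $\psi$ is not almost everywhere $1$, so $f$ is finite. The Neyman--Pearson lemma for two Gaussian shifts gives $f(x')\le f(x)+\|x-x'\|_2/(2v)$. Thus $f$ is 1-Lipschitz. The choice of $v$ ensures that
\[
\E\,\Phi(f(\tilde X_A))=\E\psi(\mu/2+Z).
\]
Put $F(\mu)=\E f(\tilde X_A)$, which does not depend on $A$. Under $H_0$, Markov's inequality shows that $f(\tilde X_A)$ has a median at most $\Phi^{-1}(8e^{-t^2/2})$. This is at most $-t/2$ for large $C_1$. The variance of $f(\tilde X_A)$ is at most $2$, so $F(0)\le-t/2+\sqrt2$. In the same way, $F(\mu)\ge t/2-\sqrt2$ whenever $\E\psi(\mu/2+Z)\ge1-4e^{-t^2/2}$.

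\textbf{Uniform concentration.} The function $g(x)=\E f(x+W_A)$ is 1-Lipschitz, does not depend on $A$, and satisfies $\E g(X)=F(\mu)$. Apply Gaussian concentration to $g(X)$. Then apply it to each $f(X+W_A)$ conditionally on $X$, and take a union bound over $A$. With probability at least $1-\alpha$,
\[
\max_A|f(\tilde X_A)-F(\mu)|\le\sqrt{2\ln\frac4\alpha}+\sqrt{4p\ln\Big(\frac4\alpha\binom N{2m}\Big)}\le C\ell\tau .
\]
The last step uses $p\ln\binom N{2m}\le Np^2\ln(e/p)\lesssim\epsilon^2N\ln(1/\epsilon)$. The constant $C$ does not depend on $C_1$.

\textbf{The robust statistic.} Let
\[
T=\max_{|A'|=m}\ \min_{A\supset A',\,|A|=2m}f(X_A).
\]
Let $I$ be a set of $m$ indices that contains all corrupted ones. Taking $A'=I$ shows that $T\ge\min_Af(\tilde X_A)$. For any $A'$, taking $A\supset A'\cup I$ shows that $T\le\max_Af(\tilde X_A)$. So $|T-F(\mu)|\le C\ell\tau$ with probability at least $1-\alpha$, whatever the adversary does. Choose $C_1$ so that $t/2-\sqrt2>C\ell\tau$, and reject when $T>0$.
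\end{proof}

\subsection{Proof of Lemma \ref{lem:monotone}}

\begin{proof}
If $\Theta$ is empty, take $\psi_\Theta=0$. Otherwise, replace the given test by the deterministic test that rejects when the conditional rejection probability is at least $1/2$. By Markov's inequality, its robust errors are at most $2\alpha<1/2$.

\textbf{The errors on uncorrupted data are small.} Fix $\mu\in\Theta\cup\{0\}$, and let $\beta\le2\alpha$ be the error probability under $\PP_\mu$. If $\beta>0$, let $P'$ be $\PP_\mu$ conditioned on an error. Then $\KL(P'\|\PP_\mu)=\ln(1/\beta)$. By Lemma \ref{lem:transport}, an adversary causes an error with probability at least $1-\tau^{-1}\sqrt{\ln(1/\beta)/2}$. This must be less than $1/2$, so $\beta\le e^{-\tau^2/2}$. Consequently
\[
4\beta(1-\beta)\le\min\{8\alpha(1-2\alpha),\ 4e^{-\tau^2/2}\}\le e^{-c\tau^2}.
\]
A majority vote over $M$ independent uncorrupted data sets errs with probability at most $(4\beta(1-\beta))^{M/2}$. For $M=\lceil Ct^2/\tau^2\rceil$, this is at most $\frac12e^{-t^2/2}$. Put $B=\sqrt M$. By sufficiency, these data sets can be simulated from one $\cN(B\mu,I_d)$ observation. Hence
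\begin{equation}\label{eq:game}
\min_\psi\max_{\theta\in\Theta}\big\{\E\psi(Z)+1-\E\psi(B\theta+Z)\big\}\le e^{-t^2/2}.
\end{equation}

\textbf{A minimax test is monotone.} The risk vectors in \eqref{eq:game} form a compact convex subset of $\R^\Theta$. By the minimax theorem, there are a minimizer $\psi_\Theta$ and a least favorable prior $\Pi$. The Bayes risk is concave in the prior and invariant under sign changes, so we may take $\Pi$ sign-invariant. Its likelihood ratio is then
\[
G(x)=\sum_{\theta\in\Theta}\Pi(\theta)\,e^{-B^2\|\theta\|_2^2/2}\prod_i\cosh(B\theta_ix_i).
\]
This function is analytic and nonconstant, so $\{G=1\}$ is a null set. The test $\psi_\Theta$ is Bayes for $\Pi$, and therefore equals $\mathbf 1\{G>1\}$ almost everywhere.

The function $G$ is nondecreasing in each $|x_i|$, and $|\nu_i+Z_i|$ is stochastically increasing in $|\nu_i|$. Thus $|\nu|\ge B|\theta|$ implies $\E\psi_\Theta(\nu+Z)\ge\E\psi_\Theta(B\theta+Z)$. Both claims now follow from \eqref{eq:game}.
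\end{proof}

\end{document}
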